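# Outer-Product-Gradient Estimators Can Recover Scale Directions without Skewness: Sharp Dimension Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local modal outer-product-gradient estimator (LMOPG) of Li, Ding and Gao uses skewness of the error to find directions of the central subspace that enter only through the error scale. With symmetric unimodal errors the modal gradient carries no such direction, and the mean gradient used by ordinary OPG never does. We show that both estimators can still recover these directions, from the sampling noise of their local slopes.

We consider smooth location–scale models in dimension $p$, compactly supported spherical kernels, and a range of vanishing bandwidths $h$, undersmoothed unless the location is affine. The eigenvectors outside the span of the gradient are governed by a deterministic matrix if $p>2k$, by a Gaussian orthogonal ensemble if $p<2k$, and by their sum if $p=2k$. Here $k=2$ with trimming, and $k=1$ without trimming on a smooth bounded support.

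Two consequences hold for the Epanechnikov kernel. With standard normal predictors, radial trimming and a log-convex scale, a proper central subspace containing a pure scale direction is estimated consistently if and only if $p\ge5$, at the exact rate $h^{p/2-2}$. Without trimming and for $p\ge3$, consistency holds for every positive convex scale and every smooth positive design density on a ball. It fails for some such scale on every other bounded support with smooth connected boundary.

**Keywords:** sufficient dimension reduction; central subspace; outer product gradient; mode regression; phase transition.

## 1 Introduction

Let $y$ be a real response and $X$ a $p$-dimensional predictor. Sufficient dimension reduction looks for a $p\times d$ matrix $B_0$, with $d$ as small as possible, such that $y\perp\!\!\!\perp X\mid B_0^\top X$ (Li, 1991). Its column space is the central subspace (CS; Cook, 1998). The directions that enter $E(y\mid X)$ span the central mean subspace (Cook and Li, 2002), which can be smaller. The standard example is
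$$y=m(X)+\sigma(X)\varepsilon,\qquad \varepsilon\perp\!\!\!\perp X, \tag{1}$$
where a direction that affects only $\sigma$ belongs to the CS but, when $E\varepsilon=0$, is absent from the mean.

Inverse regression methods can detect such scale directions under conditions on the law of $X$. Forward methods have been given new targets for this purpose: higher moments (Yin and Cook, 2002), the variance (Zhu and Zhu, 2009), the density (Xia, 2007) and quantiles (Kong and Xia, 2014). A usual motivation, stated for example by Xia (2007), is that methods such as the outer product of gradients (OPG; Xia et al., 2002) find only the directions in the mean. Recent theory for gradient outer products (Yuan et al., 2023; Zhu et al., 2026) also concerns the span of the regression gradient.

Li, Ding and Gao (2024) obtain LMOPG by replacing the least squares fits in OPG with local modal fits (Yao et al., 2012). The conditional mode in (1) is $m+\sigma\,\mathrm{Mode}(\varepsilon)$, so its gradient involves $\nabla\sigma$ when skewness moves the mode away from zero. Their Theorem 2 states an error bound for the span of the modal gradient, which is at best $n^{-1/(p+7)}$. For symmetric unimodal errors this mechanism disappears.

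In this paper we ask how far the skewness requirement can be removed. Both estimators average outer products of *estimated* slopes, so they contain the covariance of those slopes, of some order $\kappa$. To first order this is a multiple of the identity. Its non-spherical part depends on $\sigma$ and has order $\kappa h^k$, where $k=2$ if the fits stay inside the support and $k=1$ if they reach its boundary. About $h^{-p}$ nearly independent fits are averaged, so the fluctuations have order $\kappa h^{p/2}$. Under conditions (A1)–(A5) below, and when a proper CS contains a direction that $m$ does not, we prove the following.

- If $p\le 2k$, neither estimator is consistent for the CS (Theorem 3).
- For standard normal predictors, radial trimming, a kernel $(1-|t|^2)_+^j$ and log-convex $\sigma$, both are consistent when $p\ge5$. The error has exact order $h^{p/2-2}$ (Theorem 4).
- Without trimming, for $p\ge3$ and the uniform or Epanechnikov kernel, both are consistent for positive convex $\sigma$ when the support is a ball. No linearity condition on $X$ is needed. No other support with connected boundary has this property (Theorem 5).

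The negative results concern these two estimators and are not minimax bounds.

Several ingredients are known. Hall (1984) treated the mean and fluctuations of integrated squared smoothing noise. Cattaneo et al. (2013, 2014) studied related bias and variance terms for average derivatives. Ruppert and Wand (1994) computed leading variances of local linear fits, including at the boundary. Zhang et al. (2022) correct the effect of unequal noise variances on principal components. To our knowledge, the recovery of scale directions from the noise of OPG, the thresholds and the characterization of the ball are new.

Section 2 defines the model and the estimators. Section 3 gives the general theory, and Section 4 applies it to normal and non-normal predictors. Section 5 concludes. Proofs are in the Appendix.

## 2 The outer-product-gradient estimators

### 2.1 The location–scale model

We observe $n$ independent copies of $(X,y)$ from (1), with $p\ge2$ fixed. Local fits are made at the sample points in a set $D$, the closure of a bounded connected open set with $C^2$ boundary. Put
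$$\mathcal S_m=\mathrm{Span}\{\nabla m(x):x\in D\},\quad \mathcal S_\sigma=\mathrm{Span}\{\nabla \sigma(x):x\in D\},\quad \mathcal S=\mathcal S_m+\mathcal S_\sigma .$$
We assume that $m$ and $\sigma$ depend on $x$ only through its projections on $\mathcal S_m$ and $\mathcal S_\sigma$. Under the conditions below the conditional law of $y$ determines $m$ and $\sigma^2$, so $\mathcal S$ is the CS.

Let $d_1=\dim\mathcal S_m$, let $d=\dim\mathcal S$ be known, and let $B_0$ be an orthonormal basis of $\mathcal S$. The case of interest is $d_1<d<p$.

### 2.2 Methodology

Let $\phi$ be the standard normal density. The local slope $\hat b(x)$ is defined by a global solution of
$$\text{OPG:}\quad \min_{b_0,b}\sum_i K\Big(\frac{X_i-x}{h}\Big)\{y_i-b_0-b^\top(X_i-x)\}^2,$$
$$\text{LMOPG:}\quad \max_{b_0,b}\sum_i K\Big(\frac{X_i-x}{h}\Big)\,\phi\Big(\frac{y_i-b_0-b^\top(X_i-x)}{s}\Big).$$
The second is objective (11) of Li, Ding and Gao, with $(h,s)$ for their $(h_1,h_2)$. As in their theory, the predictors are not restandardized from the sample.

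Let $w$ be continuous on $D$, positive in its interior and zero outside $D$, and set
$$\hat M=\frac1n\sum_{j=1}^n w(X_j)\,\hat b(X_j)\hat b(X_j)^\top .$$
Write $\hat\lambda_1\ge\dots\ge\hat\lambda_p$ for its eigenvalues and $\hat\beta_1,\dots,\hat\beta_p$ for its orthonormal eigenvectors. The estimator is $\hat B=(\hat\beta_1,\dots,\hat\beta_d)$.

## 3 Theoretical Properties

We use the following conditions.

**(A1)** $X$ has density $f$, and one of two cases holds.

- *Untrimmed* ($k=1$): $X$ is supported on $D$, $w=1_D$, and $f|_D$ extends to a positive $C^2$ function near $D$.
- *Trimmed* ($k=2$): $f$ is positive and $C^2$ on a neighbourhood of $D$.

**(A2)** $m\in C^3$, $\sigma\in C^2$, and $\sigma$ is not identically zero on $D$.

**(A3)** For OPG, $E\varepsilon=0$, $E\varepsilon^2=1$, and all moments of $\varepsilon$ are finite. For LMOPG, $\sigma>0$ on $D$, and $\varepsilon$ has an even density $g$ with four bounded continuous derivatives such that $g(0)-g(t)\ge c\min(t^2,1)$ for some $c>0$.

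**(A4)** $K$ is a bounded probability density that is a non-increasing function of $|t|$ and vanishes for $|t|>1$.

**(A5)** $h\to0$. For LMOPG $s\to0$, and for OPG we put $s=1$. For some $\zeta>0$, $nh^ps^5\ge n^\zeta$. Either $m$ is affine or $nh^{p+4}s^3\to0$. Finally,
$$\rho_n=\kappa\max(h^k,h^{p/2})\to0,\qquad\text{where }\kappa=(nh^{p+2}s^3)^{-1}.$$

Under (A3) both local slopes estimate $\nabla m$. The population outer product therefore has column space $\mathcal S_m$ and says nothing about $\sigma$.

Next we define the limits. Put $(a,v)=(1,\sigma^2)$ for OPG, and $a=|g''(0)|\sigma^{-3}$, $v=g(0)/(4\sqrt\pi\,\sigma)$ for LMOPG. Let
$$F=fa,\qquad G=fv,\qquad V=v/a^2,\qquad \mu=\int Kt_1^2 .$$
Thus $V$ is a positive multiple of $\sigma^\gamma$, with $\gamma=2$ for OPG and $\gamma=5$ for LMOPG.

In the trimmed case let $\Lambda=\int wf\mathcal A\,dx$, where
$$\mathcal A=\frac1{\mu^2F^2}\Big\{\alpha_1\nabla^2G-\alpha_2\frac{\nabla G\nabla F^\top+\nabla F\nabla G^\top}{F}+(\alpha_3+2\alpha_2)\frac{G\,\nabla F\nabla F^\top}{F^2}-2\alpha_4\frac{G\,\nabla^2F}{F}\Big\}, \tag{2}$$
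$$\alpha_1=\int K^2t_1^2t_2^2,\quad \alpha_2=\mu\int K^2t_1^2,\quad \alpha_3=\mu^2\int K^2,\quad \alpha_4=\mu^{-1}\int Kt_1^2t_2^2\int K^2t_1^2 .$$

In the untrimmed case let $\nu$ be the outer unit normal of $D$, and put
$$\Lambda=c_K\oint_{\partial D}V\nu\nu^\top dS,\qquad c_K=\int_0^1\Bigg[\frac{\int_uK^2(t_1-\bar t_u)^2}{\{\int_uK(t_1-\bar t_u)^2\}^2}-\frac{\int_uK^2t_2^2}{\{\int_uKt_2^2\}^2}\Bigg]du. \tag{3}$$
Here $\int_u$ is the integral over $\{t_1\le u\}$ and $\bar t_u=\int_uKt_1/\int_uK$. The design density does not appear in (3).

Let $W$ be the centred Gaussian symmetric matrix such that, for symmetric $A$,
$$\mathrm{Var}\{\mathrm{tr}(AW)\}=\omega^2\{2\,\mathrm{tr}A^2+(\mathrm{tr}A)^2\},\qquad \omega^2=\frac{2\int w^2V^2\int|\nabla\hat K|^4}{p(p+2)(2\pi)^p\mu^4}>0,$$
where $\hat K(\xi)=\int K(t)e^{i\xi^\top t}dt$. Thus $W/\omega$ is a matrix from the Gaussian orthogonal ensemble plus an independent normal multiple of $I$.

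**Theorem 1.** *Under (A1)–(A5),*
$$\hat M=M_n+C_n+C_n^\top+c_nI+\kappa h^k\Lambda_n+\kappa h^{p/2}W_n, \tag{4}$$
*where $M_n=n^{-1}\sum_j(w\nabla m\nabla m^\top)(X_j)$ and:*

- *the columns of $C_n$ lie in $\mathcal S_m$, $EC_n=o(\sqrt\kappa\,h)$ and $C_n-EC_n=O_p(\sqrt\kappa\,h^{p/2})$;*
- *the scalar $c_n$ and the matrix $\Lambda_n$ are non-random, and $\Lambda_n\to\Lambda$;*
- *$W_n\xrightarrow{L}W$.*

**Theorem 2.** *Assume (A1)–(A5) and $d_1<p$, and let $Q$ be the projection on $\mathcal S_m^\perp$. Then $\mathrm{Span}(\hat\beta_1,\dots,\hat\beta_{d_1})\to\mathcal S_m$ in probability, and*
$$\frac1{\rho_n}\sum_{i>d_1}(\hat\lambda_i-c_n)\hat\beta_i\hat\beta_i^\top\ \xrightarrow{L}\ \begin{cases}Q\Lambda Q,&p>2k,\\ Q(\Lambda+W)Q,&p=2k,\\ QWQ,&p<2k.\end{cases}$$

Above the threshold, consistency is a question about $\Lambda$. Section 4 verifies the following condition in two settings.

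**(P)** $\Lambda=\Lambda_++cI$, where $\Lambda_+$ is positive semidefinite with column space $\mathcal S_\sigma$.

**Theorem 3.** *Assume (A1)–(A5) and $d_1<d<p$.*

*(i) If $p\le2k$, then $\mathrm{Span}(\hat B)$ converges in law to $\mathcal S_m\oplus\mathcal V$. Here $\mathcal V$ is a random subspace of $\mathcal S_m^\perp$ whose law has no atoms, and is uniform if $p<2k$. In particular, $\hat B$ is inconsistent.*

*(ii) If $p>2k$ and (P) holds, then $\|\hat B\hat B^\top-B_0B_0^\top\|_F\to0$ in probability.*

*(iii) If in (ii) $f$ and $w$ are spherically symmetric, then*
$$h^{k-p/2}\,\|\hat B\hat B^\top-B_0B_0^\top\|_F\ \xrightarrow{L}\ \sqrt2\,\omega\,\big\|(B_\sigma^\top\Lambda_+B_\sigma)^{-1}\mathcal N\big\|_F .$$
*Here $B_\sigma$ is an orthonormal basis of $\mathcal S\cap\mathcal S_m^\perp$, and $\mathcal N$ is a $(d-d_1)\times(p-d)$ matrix of independent standard normal variables.*

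The limit in (iii) is almost surely positive, so the rate is also a lower bound. Within the range (A5), the error decreases as $h$ decreases, although each local slope becomes noisier.

## 4 Examples

### 4.1 Normal distribution

**Theorem 4.** *Assume (A1)–(A5) in the trimmed case. Let $X\sim N(0,I_p)$, let $D$ be a ball centred at $0$, let $w$ be radial, and let $K\propto(1-|t|^2)^j$ on the unit ball for some $j\ge0$. For OPG suppose that $\sigma\nabla^2\sigma$ is positive semidefinite on $D$. For LMOPG suppose that $\log\sigma$ is convex on $D$.*

*Then (P) holds. Hence, when $d_1<d<p$, $\hat B$ is consistent for the CS if and only if $p\ge5$, and its error then has exact order $h^{p/2-2}$.*

For OPG the proof shows that $\Lambda_+$ is a positively weighted average of $\nabla^2\sigma^2$. In effect, the noise computes principal Hessian directions (Li, 1992) of the variance function.

Models [A1] and [A2] of Li, Ding and Gao have $p=10$, with $\sigma(x)$ proportional to $\beta_2^\top x$ and to $(\beta_2^\top x+1)^2$. Both satisfy the condition for OPG. With standard normal predictors, trimmed least squares OPG is therefore consistent for the whole CS in both models, whether or not the error is skewed.

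For $p\ge5$ and $h=n^{-r}$, (A5) allows $1/(p+4)<r<1/p$ for OPG, and $1/(p+7)<r<1/(p+5)$ for LMOPG with $s=h$. At $p=10$ the exponent of $n^{-1}$ in Theorem 4 can thus be arbitrarily close to $3/10$ for OPG and to $1/5$ for LMOPG. The bound of Li, Ding and Gao has exponent at most $1/17$, and under symmetric errors it concerns only $\mathcal S_m$.

### 4.2 Non-normal distribution

**Theorem 5.** *Assume (A1)–(A5) in the untrimmed case. Let $p\ge3$, and let $K$ be the uniform or the Epanechnikov kernel on the unit ball. The following hold for both estimators and every $f$ allowed by (A1).*

*(i) If $D$ is a ball and $\sigma\nabla^2\sigma$ is positive semidefinite on $D$, then (P) holds and $\hat B$ is consistent for the CS.*

*(ii) If $\partial D$ is connected and $D$ is not a ball, then there is $\beta\ne0$ such that $\hat B$ is inconsistent in the model $y=\exp(\beta^\top X)\varepsilon$.*

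The convexity condition in (i) cannot simply be dropped. Suppose $m$ is constant and $V$ is a strictly concave function of $\beta^\top x$ on the ball. Then (16) below and Theorem 2 show that $\hat\beta_1$ is asymptotically orthogonal to $\beta$.

## 5 Conclusion

The span of the population gradient does not determine what an outer-product-gradient estimator can find. In the settings of Theorems 4 and 5, scale directions are recovered without skewness, and even without the modal loss. The dimension threshold cannot be lowered, and without trimming the ball is the only support with smooth connected boundary that works for all convex scales.

These results are asymptotic and concern the one-pass estimators of Section 2. They do not cover iterated kernels or untrimmed fits with unbounded predictors. They also claim no practical advantage over methods designed for the CS, such as that of Xia (2007).

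## Appendix: Proofs of main results

### Preliminaries

Put $N=nh^ps^3$ and $\delta^2=(nh^ps^5)^{-1}$. Put $\eta=h^2/s$, or $\eta=0$ if $m$ is affine. By (A5), for large $n$,
$$\delta\le n^{-\zeta/2},\quad \eta=o(\delta),\quad \frac1n\le\frac1N\le\delta^2,\quad \frac{nh^ps}{N^2}=\delta^2,\quad \kappa=\frac{s^2\delta^2}{h^2},\quad h\ge n^{-1/p}. \tag{5}$$

All order terms are uniform in $x\in D$. Call $x\in D$ *inner* if the ball of radius $h$ about $x$ lies in the support of $X$. In the trimmed case all points are inner for large $n$. In the untrimmed case the other points have volume $O(h)$. We write $A\equiv A'$ when $A-A'$ is a multiple of $I$.

For $x\in D$ define $t_i=(X_i-x)/h$, $z_i=(1,t_i^\top)^\top$ and
$$R_i=m(X_i)-m(x)-\nabla m(x)^\top(X_i-x),\quad e_i=\frac{\sigma(X_i)\varepsilon_i+R_i}{s},\quad \theta=\frac1s\binom{b_0-m(x)}{h\{b-\nabla m(x)\}}.$$
The residual of the local fit is $s(e_i-\theta^\top z_i)$, and $R_i=O(s\eta)=O(h^2)$ when $|t_i|\le1$. The *slope part* of a vector in $\mathbb R^{p+1}$ is its last $p$ coordinates. The orthogonal group $O(p)$ acts on these coordinates, and hence on tensors.

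Let $\psi(u)=u$ for OPG and $\psi=-\phi'$ for LMOPG. The fit solves $\sum_iK(t_i)z_i\psi(e_i-\hat\theta^\top z_i)=0$. For a large fixed integer $\ell$ let
$$T=T(x)=(T_0,\dots,T_\ell),\qquad T_r=N^{-1}\sum_iK(t_i)\psi^{(r)}(e_i)z_i^{\otimes(r+1)}.$$

Given $X_i=x'$, with $|t_i|\le1$ and $R_i=R$,
$$\frac{E\psi(e_i)}{s^2}=Ra_n(x')+O(R^2),\quad \frac{E\psi'(e_i)}{s^3}=a_n(x')+O(R^2),\quad \frac{E\psi^2(e_i)}{s}=v_n(x')+O(R^2), \tag{6}$$
where $a_n\to a$ and $v_n\to v$ in $C^2$ near $D$. Moreover, for $r\ge1$ and $q\ge2$,
$$s^{-3}E\psi^{(r)}(e_i)\ \text{ and }\ s^{-1}E\prod_{l=1}^q\psi^{(r_l)}(e_i)\quad\text{have the form}\quad c(x')+O(|R|), \tag{7}$$
with $c$ bounded in $C^2$ uniformly in $n$.

For OPG these expectations are polynomials in $\sigma$ and $R$. For LMOPG, $E\Psi(e_i)=s\int\Psi(u)g_\sigma(su-R)du$, where $g_\sigma=g(\cdot/\sigma)/\sigma$. Integration by parts gives
$$E\psi(e_i)=s^2\!\int\!\phi(u)g_\sigma'(su-R)du,\qquad E\psi^{(r)}(e_i)=-s^3\!\int\!\phi^{(r-1)}(u)g_\sigma''(su-R)du .$$
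Then (6) and (7) follow because $g$ is even and has four bounded derivatives.

Let $\psi_i=\psi(\sigma(X_i)\varepsilon_i/s)$, so that $E(\psi_i\mid X_i)=0$. Let $\bar\psi_i=1+|\varepsilon_i|$ for OPG and $\bar\psi_i=(1+|\varepsilon_i|/s)^{-1}$ for LMOPG. For $|t_i|\le1$ and $q\ge2$,
$$|\psi^{(r)}(e_i)|\le C\bar\psi_i,\qquad |\psi(e_i)-\psi_i|\le C\eta\bar\psi_i,\qquad E\bar\psi_i^q=O(s). \tag{8}$$

With $F_n=fa_n$, $G_n=fv_n$ and $z=(1,t^\top)^\top$, put
$$J=\int Kzz^\top F_n(x+ht)\,dt,\qquad \Omega=\int K^2zz^\top G_n(x+ht)\,dt .$$
Since $\partial D$ is $C^2$, $J$ is uniformly positive definite. Let $\Gamma(x)$ be the lower right $p\times p$ block of $J^{-1}\Omega J^{-1}$.

Write $E_x$ for expectation given $X_1=x$. Let $\tau=E_xT(x)$ and $\tau^\circ=(0,J,\tau_2,\dots,\tau_\ell)$. By (5)–(8) and Rosenthal's inequality,
$$\tau=O(1),\qquad \tau-\tau^\circ=O(\eta+\delta^2),\qquad E_x|T-\tau|^q=O(\delta^q)\quad(q\ge2). \tag{9}$$

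### Proof of Theorem 1

**Step 1. The slope is a smooth function of $T$.** This is the device of Bhattacharya and Ghosh (1978). By (9), Markov's inequality and a union bound, with probability tending to one $|T-\tau|\le\delta^{1/2}$ at every $X_j\in D$. For OPG this gives $\hat\theta=T_1^{-1}T_0=O(\delta^{1/2})$.

For LMOPG let $\hat L(\theta)=(nh^ps)^{-1}\sum_iK(t_i)\phi(e_i-\theta^\top z_i)$. Its mean at fixed $x$ is
$$L(\theta)=\int K(t)f(x+ht)\,\tilde g_{\sigma(x+ht)}(s\theta^\top z-R)\,dt,\qquad \tilde g_\sigma(u)=\int\phi(u')g_\sigma(u+su')du' .$$

We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class of sets of finite VC dimension, with probability tending to one,
$$|P_nA-PA|\le C\{(PA\log n/n)^{1/2}+\log n/n\}$$
for all sets $A$ in the class. The summand of $\hat L$ is a mixture, of bounded total mass, of indicators of a ball in $X$ intersected with a slab in $(X,y)$. Since $L$ is bounded, Jensen's inequality gives $\sup_{x,\theta}|\hat L-L|\le Cs^2\delta\sqrt{\log n}$.

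The function $\tilde g_\sigma$ is even and converges uniformly to $g_\sigma$, together with two derivatives. So $c\min(u^2,1)\le\tilde g_\sigma(0)-\tilde g_\sigma(u)\le Cu^2$, and therefore
$$L(0)-L(\theta)\ge c\min(s^2|\theta|^2,1)-Cs^2\eta^2 .$$
Hence $\hat L(\theta)\ge\hat L(0)$ forces $|\theta|^2\le C\delta\sqrt{\log n}$. A global maximizer thus exists, and every one satisfies $|\hat\theta|\le\delta^{1/3}$.

For both estimators, Taylor expansion of the estimating equation now gives
$$\hat\theta=\mathcal G_T(\hat\theta)+O(n\delta^{(\ell+1)/3}),\qquad \mathcal G_T(\theta)=T_1^{-1}\Big\{T_0+\sum_{r=2}^\ell\frac{(-1)^r}{r!}T_r[\theta^{\otimes r}]\Big\}.$$
The map $\mathcal G_T$ sends the ball of radius $\delta^{1/3}$ into itself, with Lipschitz constant $O(\delta^{1/3})$. Its $\ell$-th iterate from $0$ is therefore within $O(n\delta^{(\ell+1)/3})$ of $\hat\theta$. Fix $\ell$ so that this is $O(n^{-6})$.

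Let $\Phi(T)$ be the slope part of this iterate, multiplied by a smooth $O(p)$-invariant cutoff. Choose the cutoff with compact support in $\{T_1\text{ invertible}\}$ and equal to one on a fixed neighbourhood of all the points $\tau^\circ$. Then $\Phi$ does not depend on $n$, is equivariant, and has bounded derivatives of all orders. Also
$$\Phi(\tau^\circ)=0,\qquad \Phi'(\tau^\circ)T=\text{slope part of }J^{-1}T_0 . \tag{10}$$

With $H=\Phi\Phi^\top$ we obtain, with probability tending to one,
$$\hat M=M_n+C_n+C_n^\top+(s/h)^2H_n+O(n^{-4}), \tag{11}$$
$$C_n=\frac{s}{nh}\sum_jw(X_j)\nabla m(X_j)\Phi(T(X_j))^\top,\qquad H_n=\frac1n\sum_jw(X_j)H(T(X_j)).$$

**Step 2. Higher-order terms are almost spherical.** The terms of relative order $\delta^2$ in $E_xH(T)$ may exceed $h^2$, so they must be controlled by symmetry.

For inner $x$, write $A\in\mathcal B(u)$ if the tensor $A$ is the sum of an $O(p)$-invariant tensor of size $O(u)$, a tensor of size $O(uh)$ that changes sign under $-I$, and a remainder $O(uh^2)$. We use four rules.

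(a) Tensor products and contractions of elements of $\mathcal B(u)$ and $\mathcal B(u')$ lie in $\mathcal B(uu')$.

(b) Let $\Psi$ be equivariant with bounded derivatives, and let $A\in\mathcal B(1)$. Expanding about the invariant part of $A$ gives $\Psi(A)\in\mathcal B(1)$. If also $A'-A\in\mathcal B(u)$ with $u\le1$, then integrating $\Psi'$ along the segment gives $\Psi(A')-\Psi(A)\in\mathcal B(u)$.

(c) If $\Psi(t)$ is bounded, equivariant and supported in the unit ball, and $c$ is bounded in $C^2$, then $\int\Psi(t)\{c(x+ht)+O(h^2)\}dt\in\mathcal B(1)$.

(d) A vector of $\mathbb R^p$ in $\mathcal B(u)$ is $O(uh)$. A $p\times p$ matrix in $\mathcal B(u)$ is $\equiv O(uh^2)$, since invariant matrices are scalar and $-I$ acts trivially on matrices.

We have $R=\frac12h^2t^\top\nabla^2m(x)t+O(h^3)$, and the leading term is even in $t$. By (6), $\tau_0$ therefore has first coordinate $O(\eta)$ and slope part $O(\eta h)$. The observation $X_1=x$ has $t_1=0$, so it adds to $T$ an invariant summand, of size $O(\delta^2)$ in every $L^q$. By (6), (7) and (c),
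$$\tau\in\mathcal B(1),\qquad \tau-\tau^\circ\in\mathcal B(\eta+\delta^2),\qquad \mathrm{Cov}_x(T_0)-\delta^2\Omega\in\mathcal B\big(\delta^2(\eta+\delta^2)\big). \tag{12}$$

Any other summand $Y$ of $T$ satisfies $EY^{\otimes q}\in\mathcal B(\delta^{2q-2}/n)$ for $q\ge1$, by (5), (7) and (c). Cumulants are polynomials in moments and add over independent summands. Since $1/n\le\delta^2$, the $q$-th cumulant of $T$ lies in $\mathcal B(\delta^{2q-2})$. Hence $E_x(T-\tau)^{\otimes q}$ lies in $\mathcal B(\delta^2)$ for $q=2$ and in $\mathcal B(\delta^4)$ for $q\ge3$.

By (5) we can fix $q_0$ with $\delta^{q_0}=o(\delta^2h^2)$. By (9),
$$E_xH(T)=H(\tau)+\sum_{q=2}^{q_0-1}\frac1{q!}H^{(q)}(\tau)\big[E_x(T-\tau)^{\otimes q}\big]+O(\delta^{q_0}).$$
By (10), (12), (b) and (d), $\Phi(\tau)=o(\delta h)$, so $H(\tau)=o(\delta^2h^2)$. The terms with $q\ge3$ lie in $\mathcal B(\delta^4)$. In the term $q=2$, replacing $\tau$ by $\tau^\circ$ and $\mathrm{Cov}_x(T_0)$ by $\delta^2\Omega$ costs an element of $\mathcal B(\delta^2(\eta+\delta^2))$. By (10), what remains is $\delta^2\Gamma(x)$.

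Expanding $E_x\Phi(T)$ in the same way, we get for inner $x$
$$E_x\Phi(T)=o(\delta h),\qquad E_xH(T)\equiv\delta^2\{\Gamma(x)+o(h^2)\}. \tag{13}$$
At the other points the same calculation, with $O(u)$ in place of $\mathcal B(u)$, gives
$$E_x\Phi(T)=o(\delta),\qquad E_xH(T)=\delta^2\{\Gamma(x)+o(1)\}. \tag{14}$$
Those points have volume $O(h)$ and occur only when $k=1$. Therefore
$$EC_n=o(\sqrt\kappa\,h),\qquad EH_n\equiv\delta^2\Big\{\int wf\Gamma+o(h^k)\Big\}.$$

**Step 3. The non-spherical part of $\Gamma$.** Let $\bar t=\int KtF_n(x+ht)/\int KF_n(x+ht)$. Centring $t$ gives $\Gamma=J_*^{-1}\Omega_*J_*^{-1}$, where
$$J_*=\int K(t)(t-\bar t)(t-\bar t)^\top F_n(x+ht)dt,\qquad \Omega_*=\int K^2(t)(t-\bar t)(t-\bar t)^\top G_n(x+ht)dt .$$

For a radial function $K_0$ and a symmetric matrix $A$,
$$\int K_0\,tt^\top(t^\top At)=\{2A+(\mathrm{tr}A)I\}\int K_0t_1^2t_2^2 .$$
At an inner point $\bar t=h\mu\nabla F/F+o(h)$. Hence, up to $o(h^2)$,
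$$J_*=\{\mu F+o(1)\}I+h^2\Big\{\nabla^2F\int Kt_1^2t_2^2-\mu^2\frac{\nabla F\nabla F^\top}F\Big\},$$
$$\Omega_*=\Big\{G\!\int\! K^2t_1^2+o(1)\Big\}I+h^2\Big\{\alpha_1\nabla^2G-\alpha_2\frac{\nabla G\nabla F^\top+\nabla F\nabla G^\top}F+\alpha_3\frac{G\nabla F\nabla F^\top}{F^2}\Big\},$$
where the $o(1)$ terms are scalars. Multiplying out gives $\Gamma\equiv h^2\mathcal A+o(h^2)$, with $\mathcal A$ as in (2).

In the untrimmed case the inner points thus contribute $\equiv O(h^2)$. Every other point is $x_0-hu\nu(x_0)$ with $x_0\in\partial D$ and $0\le u\le1$, and the volume element is $h\{1+o(1)\}du\,dS$. The set $\{|t|\le1:x+ht\in D\}$ converges in measure, uniformly, to $\{|t|\le1:t^\top\nu\le u\}$.

So $f\Gamma$ converges to $V(x_0)$ times a matrix whose eigenvalue along $\nu$ is the first ratio in (3), and whose eigenvalue on $\nu^\perp$ is the second. In both cases,
$$EH_n\equiv\delta^2h^k\{\Lambda+o(1)\}. \tag{15}$$

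**Step 4. Linearization of the fluctuations.** Define
$$\tilde\Phi(x)=\sum_il(x,X_i)\psi_i,\qquad l(x,X_i)=\frac{K(t_i)t_i}{N\mu F(x)} .$$

Consider an average $n^{-1}\sum_j\Xi_j$, where $\Xi_j$ is a function of $X_j$, $T(X_j)$ and $\tilde\Phi(X_j)$ that vanishes if $X_j\notin D$. For $j\ge2$ let $\Delta_j$ be its change when observation 1 is deleted from these sums. It vanishes unless $|X_j-X_1|\le h$.

Let $\|\cdot\|_q$ denote the $L^q$ norm given $(X_1,\varepsilon_1,X_2)$. The number of $j$ with $\Delta_j\ne0$ has $\|\cdot\|_2$-norm $O(nh^p)$. The Efron–Stein and Cauchy–Schwarz inequalities give, entrywise,
$$\mathrm{Var}\Big(n^{-1}\sum_j\Xi_j\Big)\le 2n^{-1}E|\Xi_1|^2+Cnh^p\,E\|\Delta_2\|_4^2 .$$
If $\|\Delta_2\|_4\le u(\bar\psi_1+\bar\psi_1^2)/N$, the last term is $O(u^2\delta^2h^p)$, by (5) and (8).

Deletion changes $\Phi$ and $\tilde\Phi$ by amounts $\Delta\Phi$ and $\Delta\tilde\Phi$ bounded by $C\bar\psi_1/N$. For $\Xi=w\nabla m\,\Phi^\top$ we may thus take $u=O(1)$. This gives $C_n-EC_n=O_p(\sqrt\kappa\,h^{p/2})$.

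Now take $\Xi=w(\Phi\Phi^\top-\tilde\Phi\tilde\Phi^\top)$. With $\Phi$ and $\tilde\Phi$ evaluated at $X_2$ after the deletion,
$$|\Delta_2|\le C\big(|\Phi-\tilde\Phi|\,|\Delta\tilde\Phi|+|\Phi|\,|\Delta\Phi-\Delta\tilde\Phi|+\bar\psi_1^2/N^2\big).$$
Deletion moves the mean of $T$ by $O(1/n)$. So $T-\tau^\circ$, $\Phi$ and $\tilde\Phi$ have $\|\cdot\|_q$-norm $O(\delta)$, and $u=O(\delta)$ is valid everywhere.

At inner points, (10) gives $\Phi'(\tau^\circ)T=(\text{slope part of }T_0)/(\mu F)+o(|T_0|)$. By (8), replacing $\psi(e_i)$ by $\psi_i$ changes each summand of $T_0$ by $O(\eta\bar\psi_i/N)$, and by (9) it changes the mean by $O(\eta)=o(\delta)$. Taylor expansion of $\Phi$ about $\tau^\circ$ then yields
$$\|\Phi-\tilde\Phi\|_4=o(\delta),\qquad \|\Delta\Phi-\Delta\tilde\Phi\|_8=o(1)(\bar\psi_1+\bar\psi_1^2)/N .$$
So $u=o(\delta)$ is valid when $X_2$ is inner. The other values of $X_2$ have volume $O(h)$, and $E|\Xi_1|^2=O(\delta^4)$. The variance is therefore $o(\delta^4h^p)$.

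**Step 5. The Gaussian limit.** It remains to treat
$$\frac1n\sum_j(w\tilde\Phi\tilde\Phi^\top)(X_j)=\sum_{i,i'}\psi_i\psi_{i'}\Theta_{ii'},\qquad \Theta_{ii'}=\frac1n\sum_jw(X_j)l(X_j,X_i)l(X_j,X_{i'})^\top .$$
Since $l(x,x)=0$, only $j\notin\{i,i'\}$ contribute.

The part with $i=i'$ is a sum over pairs $(i,j)$ with $X_j\in D$ of terms bounded by $Cn^{-1}N^{-2}\bar\psi_i^2\,1\{|X_i-X_j|\le h\}$. Counting overlapping pairs, its variance is
$$O(nh^{2p}s/N^4)=O(\delta^4/(ns))=o(\delta^4h^p).$$

For $i\ne i'$, the conditional mean of $\Theta_{ii'}$ given $X_i,X_{i'}$ is $(1-2/n)\Theta(X_i,X_{i'})$, where
$$\Theta(x',x'')=\int w(x)f(x)\,l(x,x')l(x,x'')^\top dx .$$
The conditional variance is $O(h^p/(nN^4))$, and it is zero unless $|X_i-X_{i'}|\le2h$. Given the design, the $\psi_i$ are independent and centred, with variance $O(s)$. So replacing each $\Theta_{ii'}$ by its conditional mean causes an error with second moment $O(\delta^4/n)=o(\delta^4h^p)$.

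Fix a symmetric $A\ne0$. With $Z_i=(X_i,\varepsilon_i)$, the kernel $\mathcal K(Z_1,Z_2)=\psi_1\psi_2\,\mathrm{tr}\{A\Theta(X_1,X_2)\}$ is symmetric and degenerate. Hall (1984, Theorem 1) shows that $\sum_{i\ne i'}\mathcal K(Z_i,Z_{i'})$ is asymptotically normal with variance $2n^2E\mathcal K^2$, provided that
$$\frac{E\mathcal K_2^2+n^{-1}E\mathcal K^4}{(E\mathcal K^2)^2}\to0,\qquad \mathcal K_2(z,z')=E\{\mathcal K(Z_1,z)\mathcal K(Z_1,z')\}.$$

For almost every $x$, and boundedly,
$$N^2h^{-p}\,\Theta(x,x+hu)\to\frac{wf}{\mu^2F^2}(x)\,\Theta_0(u),\qquad \Theta_0(u)=\int K(t)K(t+u)\,t(t+u)^\top dt .$$
The Fourier transform of $\mathrm{tr}(A\Theta_0)$ is $|\nabla\hat K(\xi)|^2\xi^\top A\xi/|\xi|^2$. The average of $(\xi^\top A\xi)^2$ over the unit sphere is $\{2\,\mathrm{tr}A^2+(\mathrm{tr}A)^2\}/\{p(p+2)\}$. Plancherel's identity therefore gives
$$2n^2E\mathcal K^2=\delta^4h^p\big[\omega^2\{2\,\mathrm{tr}A^2+(\mathrm{tr}A)^2\}+o(1)\big].$$

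After $\mathcal K$ is multiplied by $N^2h^{-p}$, we have $E\mathcal K^2\asymp s^2h^p$, $E\mathcal K^4=O(s^2h^p)$ and $E\mathcal K_2^2=O(s^4h^{3p})$. Hall's ratio is thus $O(h^p+(nh^ps^2)^{-1})\to0$. By the Cramér–Wold device,
$$\delta^{-2}h^{-p/2}(H_n-EH_n)\xrightarrow{L}W .$$
Combine this with (11) and (15), and absorb the term $O(n^{-4})$ into $W_n$. This proves (4). ∎

### Proof of Theorem 2

We use a scaled form of the invariant-subspace argument of Stewart (1973).

**Lemma 1.** *Let $A$ be symmetric with blocks $A_{11}\succ0$, $A_{12}$ and $A_{22}$. Put $\lambda=\lambda_{\min}(A_{11})$ and $\mathcal E=A_{11}^{-1/2}A_{12}$, and suppose that $\vartheta=(\|A_{22}\|+\|\mathcal E\|^2)/\lambda\le1/8$. Then the leading eigenspace of $A$, of the dimension of $A_{11}$, is the column space of $\binom IZ$, where*
$$\|Z-A_{12}^\top A_{11}^{-1}\|\le4\vartheta\|\mathcal E\|/\sqrt\lambda,\qquad \|ZA_{12}\|\le2\|\mathcal E\|^2 .$$
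*Moreover $AU=U(A_{22}-A_{12}^\top Z^\top)$ for $U=\binom{-Z^\top}I$.*

*Proof.* For $\|Y\|\le2\|\mathcal E\|$, the second term of the map $Y\mapsto\mathcal E^\top+(A_{22}-Y\mathcal E)YA_{11}^{-1}$ has norm at most $4\vartheta\|\mathcal E\|$. By Brouwer's theorem the map has a fixed point in this ball. Then $Z=YA_{11}^{-1/2}$ satisfies the two bounds and
$$A_{12}^\top+A_{22}Z=Z(A_{11}+A_{12}Z).$$
So the column space of $\binom IZ$ is invariant. Hence so is its orthogonal complement, the column space of $U$, and the last identity follows.

On the first space $A$ is similar to $A_{11}+\mathcal EY$, so its eigenvalues there are at least $(1-2\vartheta)\lambda$. On the second they are at most $2\vartheta\lambda$. ∎

If $d_1=0$, Theorem 2 is immediate from (4). Otherwise apply the lemma to $A=\hat M-c_nI$ and the decomposition $\mathcal S_m\oplus\mathcal S_m^\perp$.

By Theorem 1, $C_n=o_p(\sqrt{\rho_n})$. Hence $A_{11}$ converges in probability to the restriction of $E(w\nabla m\nabla m^\top)$ to $\mathcal S_m$, which is positive definite. Also $A_{12}=o_p(\sqrt{\rho_n})$, and $A_{22}$ is the compression of $\kappa h^k\Lambda_n+\kappa h^{p/2}W_n$ to $\mathcal S_m^\perp$.

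Thus $Z=o_p(1)$, which is the first claim, and $ZA_{12}=o_p(\rho_n)$. The second claim follows from
$$\sum_{i>d_1}(\hat\lambda_i-c_n)\hat\beta_i\hat\beta_i^\top=AU(U^\top U)^{-1}U^\top=Q(\kappa h^k\Lambda_n+\kappa h^{p/2}W_n)Q+o_p(\rho_n).\qquad∎$$

### Proof of Theorem 3

(i) The limit in Theorem 2, restricted to $\mathcal S_m^\perp$, has a density on the symmetric matrices. Its eigenvalues are almost surely distinct, so the continuous mapping theorem applies to its leading $(d-d_1)$-dimensional eigenspace $\mathcal V$. A fixed nonzero proper subspace is invariant with probability zero, so the law of $\mathcal V$ has no atoms. For $p<2k$ the law is orthogonally invariant.

(ii) The matrix $Q\Lambda_+Q$ is positive semidefinite, with column space $Q\mathcal S_\sigma=\mathcal S\cap\mathcal S_m^\perp$ of dimension $d-d_1$. This is the leading eigenspace of $Q\Lambda Q$ within $\mathcal S_m^\perp$, with a positive gap. Apply Theorem 2.

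(iii) An orthogonal map that fixes $\mathcal S$ pointwise preserves $f$, $w$, $m$ and $\sigma$. Since $\Phi$ is equivariant, $EC_n$ vanishes on $\mathcal S^\perp$, and $\Lambda_n$ is block diagonal with a scalar block on $\mathcal S^\perp$. Move this scalar into $c_n$. Then $\Lambda_n$ vanishes on $\mathcal S^\perp$ and $\Lambda_n\to\Lambda_+$.

Apply Lemma 1 to $\hat M-c_nI$ and $\mathcal S\oplus\mathcal S^\perp$. Put $\epsilon=h^{p/2-k}$, and let $B_\perp$ be an orthonormal basis of $\mathcal S^\perp$. On $\mathcal S=\mathcal S_m\oplus\mathrm{Span}(B_\sigma)$ let $\Delta=\mathrm{diag}(I,\sqrt{\rho_n}\,I)$.

By (4), $\Delta^{-1}A_{11}\Delta^{-1}$ converges in probability to a positive definite block diagonal matrix with second block $B_\sigma^\top\Lambda_+B_\sigma$. Since $\sqrt\kappa\,h^{p/2}=o(\sqrt{\rho_n}\,\epsilon)$,
$$\Delta^{-1}A_{12}=\sqrt{\rho_n}\,\epsilon\Big\{\binom0{B_\sigma^\top W_nB_\perp}+o_p(1)\Big\},\qquad A_{22}=O_p(\rho_n\epsilon).$$
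Hence $1/\lambda=O_p(1/\rho_n)$, $\|\mathcal E\|=O_p(\sqrt{\rho_n}\,\epsilon)$ and $\vartheta=O_p(\epsilon)$. The lemma gives
$$Z^\top=\epsilon\binom0{(B_\sigma^\top\Lambda_+B_\sigma)^{-1}B_\sigma^\top W_nB_\perp}+o_p(\epsilon).$$
Finally, $\|\hat B\hat B^\top-B_0B_0^\top\|_F=\sqrt2\|Z\|_F+O(\|Z\|^2)$, and $B_\sigma^\top WB_\perp$ has independent $N(0,\omega^2)$ entries. ∎

### Proof of Theorem 4

Let $p_1=p+2j+2$ and $p_2=p+4j+2$. Beta integrals give
$$\frac{(\alpha_1,\alpha_2,\alpha_3,\alpha_4)}{\int K^2}=\Big(\frac1{p_2(p_2+2)},\ \frac1{p_1p_2},\ \frac1{p_1^2},\ \frac1{p_2(p_1+2)}\Big).$$
Since $p_2\ge p_1$, we have $\alpha_4\ge\alpha_1$ and $c_1:=\alpha_2-\alpha_1>0$. Also $p_2(p_1+2)^2>p_1^2(p_2+2)$, which means $\alpha_1\alpha_3>\alpha_4^2$. Hence $c_0:=\alpha_1+\alpha_3-2\alpha_4>0$.

Substitute $\nabla f=-xf$ and $\nabla^2f\equiv xx^\top f$ in (2). This gives
$$\mu^2f\mathcal A\equiv c_0Vxx^\top+c_2(x\nabla V^\top+\nabla Vx^\top)+\mathcal R .$$
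For OPG, $c_2=c_1$ and $\mathcal R=\alpha_1\nabla^2\sigma^2$. For LMOPG, $c_2=(3c_0+2c_1)/5$ and
$$\mathcal R=V\big\{(9c_0+12c_1+4\alpha_1)\nabla\log\sigma\,\nabla\log\sigma^\top+(6\alpha_4-\alpha_1)\nabla^2\log\sigma\big\}.$$

Regard $w$ as a function of the radius, and let $w_1(x)=\int_{|x|}^\infty rw(r)dr$ and $w_2(x)=\int_{|x|}^\infty rw_1(r)dr$. These are nonnegative and vanish outside $D$. They satisfy $\nabla w_1=-wx$ and $\nabla^2w_2\equiv wxx^\top$. Integration by parts yields
$$\mu^2\Lambda\equiv\int\big\{(c_0w_2+2c_2w_1)\nabla^2V+w\mathcal R\big\}dx .$$

Under the hypotheses, $\nabla^2V\succeq0$ and $\mathcal R\succeq c\nabla\sigma\nabla\sigma^\top$ on $D$ for some $c>0$. Both have their columns in $\mathcal S_\sigma$. This proves (P), and the rest follows from Theorem 3 with $k=2$. ∎

### Proof of Theorem 5

**The constant $c_K$ is positive.** Fix $0\le u<1$. Give $t$ the density proportional to $(1-|t|^2)^j$ on $\{|t|\le1,\ t_1\le u\}$. Put $b=j+(p-1)/2$ and $I_b=\int_{-1}^u(1-t_1^2)^bdt_1$. Then $t_1$ has density $(1-t_1^2)^b/I_b$, and integration by parts gives
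$$m_b:=-Et_1=\frac{(1-u^2)^{b+1}}{(2b+2)I_b},\qquad Et_2^2=\frac{I_{b+1}}{(2b+2)I_b},\qquad Et_1^2=Et_2^2-um_b .$$
So $r_b=\mathrm{Var}(t_1)/Et_2^2$ satisfies
$$1-r_b=(u+m_b)(1-u^2)^{b+1}/I_{b+1}>0 .$$
For $K\propto(1-|t|^2)^j$, the first ratio in (3) divided by the second is at least $r_{b+j}/r_b^2$. For the uniform kernel, $j=0$, this exceeds one.

Now let $j=1$, so that $2b+4=p+5$. The inequality $Et_1^2\le Et_2^2$ says that $I_b/I_{b+1}\le(2b+3)/(2b+2)$, and the same holds with $b+1$ for $b$. Hence $m_{b+1}\le m_b$ and
$$1-r_{b+1}\le(1-r_b)\Big(1+\frac1{p+5}\Big).$$
A density bounded by $1/I_b$ has variance at least $I_b^2/12$. By log-convexity of the gamma function, $I_b\ge\frac12\{\pi/(b+1)\}^{1/2}$. Since $Et_2^2\le1/(2b+2)$, we get $r_b\ge\pi/24>1/(p+5)$ for $p\ge3$. Thus $r_{b+1}>r_b^2$, and $c_K>0$ for both kernels.

**(i)** Let the ball have centre $x_0$ and radius $r$. Two applications of the divergence theorem give
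$$\Lambda\equiv\frac{c_K}{r}\int_D(x-x_0)\nabla V^\top dx=\frac{c_K}{2r}\int_D(r^2-|x-x_0|^2)\nabla^2V\,dx . \tag{16}$$
The Hessian $\nabla^2V$ is a positive multiple of $\sigma^{\gamma-2}\{\sigma\nabla^2\sigma+(\gamma-1)\nabla\sigma\nabla\sigma^\top\}$, so (P) holds. Consistency follows from Theorem 3(ii) if $d_1<d<p$, and from Theorem 2 if $d_1=d<p$. It is trivial if $d=p$.

**(ii)** Suppose that $\hat B$ is consistent for every $\beta\ne0$. Here $d_1=0$, and $(\hat M-c_nI)/\rho_n\to\Lambda$ in probability. So $\beta$ is an eigenvector of $\Lambda$. Writing $\xi=\gamma\beta$, it follows that $\oint e^{\xi^\top x}(\xi^\top\nu)\nu\,dS$ is parallel to $\xi$ for every $\xi\ne0$.

Let $\mathcal H$ be the sum of the principal curvatures of $\partial D$. For smooth $\varphi$, the divergence theorem on a closed hypersurface states that
$$\oint(I-\nu\nu^\top)\nabla\varphi\,dS=\oint\varphi\,\mathcal H\nu\,dS .$$
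With $\varphi=e^{\xi^\top x}$, this shows that $\oint\varphi\,\mathcal H\nu\,dS$ is also parallel to $\xi$. Equivalently,
$$\oint\mathcal H\,(\nu_j\partial_i\varphi-\nu_i\partial_j\varphi)\,dS=0\qquad\text{for all }i,j .$$
Differentiation in $\xi$ at $0$ extends this identity to polynomials $\varphi$. Approximation in $C^1$ extends it to all smooth $\varphi$.

The vector measure $\mathcal H\nu\,dS$ is therefore curl-free on $\mathbb R^p$, so it is the gradient of a function of locally bounded variation. That function is constant on the interior of $D$ and on the exterior, since both are connected. Its gradient is thus a constant multiple of $\nu\,dS$, and $\mathcal H$ is constant.

By Alexandrov's theorem (1962), a compact connected embedded $C^2$ hypersurface of constant mean curvature is a sphere. Hence $D$ is a ball. ∎
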